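# Optimal Scalability of Graph Neural Network Policies on Random Geometric Graphs: A Square-Root Law in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) policy for wireless resource allocation is usually trained on a small network and run on a large one. On Random Geometric Graphs (RGGs), Garcia Camargo, Wang and Ribeiro bound the resulting scalability gap, to leading order, by $O(L^2\varepsilon+LK/\sqrt m)$. Here $L$ is the depth, $K$ the filter order, $m$ the training size and $\varepsilon$ the spectral distance to a grid. For the same single-feature architecture with non-amplifying filters, we prove the bound $O(K\sqrt{L/m})$ whenever the activation is monotone. Closeness to a grid, stationarity and integral Lipschitz filters are not needed. An explicit ReLU network attains this order on every supercritical Poisson RGG, so the dependence on $m$, $L$ and $K$ is optimal. Both bounds also hold on conflict graphs. With several features, the optimal order is $\sqrt{LK/m}$ for normalized filter coefficients and nonnegative edge weights, and $LK/\sqrt m$ when only the frequency response is normalized.

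**Index Terms:** graph neural networks, scalability, random geometric graphs, conflict graphs, receptive field.

## I. Introduction

The parameters of a GNN do not depend on the number of nodes. A resource allocation policy can therefore be learned on a few hundred users and executed on many thousands [4], [5]. This raises the question of how large the training network must be, and how that size grows with the architecture.

General transferability results compare graphs that approximate a common graphon [6], continuous space [7] or latent position model [8]. Sparse graphs have been treated through limit operators [9] and distributions of rooted neighborhoods [10]. Recent work on looped GNNs studies size generalization in terms of the dependency radius of the task [11]. Our concern is the error caused by cutting a spatial window out of a sparse network.

For convolutional networks, Owerko et al. [12] bound this error by counting the points whose receptive field meets the boundary. Garcia Camargo, Wang and Ribeiro carry that argument to wireless networks by regarding an RGG as a perturbed Deterministic Grid Graph (DGG) [1]–[3]. Their main result [1, Theorem 3], the closest to ours, states that

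$$
\Delta\le 24L^2\varepsilon C_{\rm IL}\,x_{\max}^2+\frac{3H_{L,K}^2}{m}\big(2\sqrt m\,LK+L^2K^2\big)x_{\max}^2 . \tag{1}
$$

Here $C_{\rm IL}$ is an integral Lipschitz constant and $H_{L,K}$ is the largest absolute coefficient sum of a filter. The first term does not decrease with $m$. The second charges every node within $LK$ hops of the boundary.

We remove the first term and replace $LK$ by $K\sqrt L$ in the second (Section III). The main step shows that a single-feature GNN with a monotone activation spreads energy over only $O(K\sqrt L)$ connection radii, whatever its filters (Theorem 1). This yields our scalability bound (Theorem 2). We then treat several features (Theorem 3) and conflict graphs (Theorem 4, Section IV).

Square-root spreading is classical for reversible Markov chains [13], [14]. It is also known for convolutional networks under averaging assumptions on weights and activations [15]. For GNNs, influence has been related to random walks [16], [17]. The worst-case form of that comparison takes absolute values of the coefficients, which can cost a factor exponential in $L$ even for non-amplifying filters. To our knowledge, Theorem 1 is the first worst-case bound that avoids this loss for signed filters that vary between layers.

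Section V proves matching lower bounds and examines the hypotheses. The table lists the resulting orders for fixed density and connection radius and sufficiently large windows.

| GNN class | Optimal gap | Upper bound | Lower bound |
|---|---|---|---|
| One feature, monotone activation, non-amplifying filters | $K\sqrt{L/m}$ | Thm. 2 | Thms. 5(i), 6(i) |
| Any features, normalized coefficients, nonnegative edge weights | $\sqrt{LK/m}$ | Thm. 3(ii) | Thm. 5(ii) |
| Any features, non-amplifying filters, $K\ge2$ | $LK/\sqrt m$ | Thm. 3(i) | Thm. 6(ii), on DGGs |

## II. Scalability of Wireless Policies on Geometric Graphs

The users form a finite set $V$, and user $i$ has position $z_i\in\mathbb R^2$. For a signal $v$ and a region or node set $U$, we write $\|v\|_U$ for the Euclidean norm of $v$ over the nodes in $U$. Norms of operators are spectral norms. The letter $C$ denotes an absolute constant unless stated otherwise.

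**Definition 1 (Normalized shift operator).** A matrix has *range* $t$ if its $(i,j)$ entry vanishes whenever $|z_i-z_j|>t$. Fix $r\ge1$. A *normalized Graph Shift Operator* (GSO) is a real symmetric matrix $S$ of range $r$ with $\|S\|\le1$.

**Definition 2 (Random Geometric Graph).** In a deployment square of area $n$, place either $n$ independent uniform points or a Poisson process of unit intensity. Join two points when their distance is at most $r$.

For a graph with adjacency matrix $A$ and degrees $d_i$, the *degree normalization* is $S_{ij}=A_{ij}/\sqrt{d_id_j}$, with zero rows at isolated nodes. For a DGG, which is a square of $\mathbb Z^2$ with nearest-neighbor edges, we use $S=A/4$. Definition 1 also allows weights that depend on distance or fading.

### A. Graph Neural Network Policies

A GNN of depth $L\ge1$ and order $K\ge1$ maps $X^{(0)}=x$ to $\Phi(x,S)=X^{(L)}$ through

$$
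X^{(l)}=\gamma\Big(\sum_{k=0}^K S^kX^{(l-1)}H_k^{(l)}\Big). \tag{2}
$$

Rows of $X^{(l)}$ correspond to nodes and columns to features, and $\gamma$ acts entrywise. Signals with several features carry the Frobenius norm. The theorems of [1] are formulated for one feature, where the $H_k^{(l)}$ are scalars.

The frequency response of layer $l$ is $h_l(\lambda)=\sum_k\lambda^kH_k^{(l)}$. We use two measures of gain,

$$
\Gamma=\prod_{l=1}^L\max_{|\lambda|\le1}\|h_l(\lambda)\|\ \le\ \bar\Gamma=\prod_{l=1}^L\sum_{k=0}^K\|H_k^{(l)}\| .
$$

A filter is *non-amplifying* if its factor in $\Gamma$ is at most one. Its *coefficients are normalized* if its factor in $\bar\Gamma$ is at most one. The largest row norm of the input on $V$ is $x_{\max}$.

### B. The Scalability Gap

The window is a closed axis-parallel square $Q$ of area $m$. For a window inside the deployment square of an RGG, $m$ is its expected number of users. Let $\rho(z)=\operatorname{dist}(z,\mathbb R^2\setminus Q)$, and call the nodes with $\rho(z_i)>2r$ the *core*.

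**Assumption 1 (Window).** The small network has a node set $W$ that lies in $Q$ and contains the core. The matrices $S_n$ on $V$ and $S_m$ on $W$ are normalized GSOs whose entries agree on all pairs of core nodes.

This covers the truncation of $S_n$ to $W$, as in [1]. It also covers normalizing each graph by its own degrees. Following [1], the scalability gap is

$$
\Delta=\frac1m\big\|\Phi(x,S_n)|_W-\Phi(x|_W,S_m)\big\|^2. \tag{3}
$$

## III. Scalability of Deep Graph Neural Networks on Random Geometric Graphs

We need one assumption on the positions and one on the activation.

**Assumption 2 (Bounded density).** Each cell $[a,a+1)\times[b,b+1)$ with $a,b\in\mathbb Z$ contains at most $\nu$ nodes in expectation.

RGGs and DGGs satisfy this with $\nu=1$. So does a DGG perturbed by i.i.d. noise of any variance.

**Assumption 3 (Normalized Lipschitz activation).** The function $\gamma$ is $1$-Lipschitz and $\gamma(0)=0$.

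We call $\gamma$ *monotone* if it is nondecreasing. ReLU, leaky ReLU and tanh are examples.

Let $N(t)$ count the nodes within distance $t$ of $\partial Q$, and put

$$
Z(t)=\frac1m\sum_{j\ge1}2^{-j}N(jt).
$$

The region within distance $t$ of $\partial Q$ has area at most $8t\sqrt m+\pi t^2$. Every cell that meets it lies within distance $t+2$ of $\partial Q$. Assumption 2 therefore gives

$$
\mathbb E Z(t)\le C\nu\Big(\frac t{\sqrt m}+\frac{t^2}m\Big),\qquad t\ge1. \tag{4}
$$

### A. Propagation of Signals through the Layers

For a monotone activation, $\gamma(p)-\gamma(q)=D(p-q)$ with $D$ diagonal and with entries in $[0,1]$. The difference between two runs of a GNN thus alternates between filters and matrices of this form.

**Theorem 1.** *There is an absolute constant $c_1\ge3$ with the following property. Let $S$ be a normalized GSO. Let $h_1,\dots,h_L$ be non-amplifying real polynomials of degree at most $K$, and let $D_1,\dots,D_L$ be diagonal with entries in $[0,1]$. Put*

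$$
R=c_1rK\sqrt L,\qquad U^+=\{z:\operatorname{dist}(z,U)<R\}\quad\text{for }U\subset\mathbb R^2 .
$$

*If $v_l=D_lh_l(S)v_{l-1}$ holds at the nodes of $U^+$ for $l=1,\dots,L$, then*

$$
\max_{0\le l\le L}\|v_l\|_U\le\|v_0\|_{U^+}+\frac12\max_{0\le l\le L}\|v_l\|_{U^+}. \tag{5}
$$

*Proof.* See Supplementary Material A.

Nothing is required of the signals outside $U^+$. Iterating (5) shows that the effect of an arbitrary disturbance halves over each distance $R$, although the receptive field has radius $rKL$.

The proof is a weighted energy estimate in the tradition of Davies [18]. It also uses the fact that monotone activations are firmly nonexpansive [19]. The difficulty is that a filter taking both values $+1$ and $-1$ can move a signal without dissipating it. We overcome this by measuring weighted energy separately in narrow frequency bands, so that no band sees both values.

### B. Scalability with One Feature

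The next theorem is our main result. In bounds on expectations, $\Gamma$, $\bar\Gamma$ and $x_{\max}$ stand for deterministic upper bounds. The parameters and the input may depend arbitrarily on the graph.

**Theorem 2.** *Under Assumptions 1 and 3, let the GNN have one feature per layer and a monotone activation. For all positions, parameters and inputs,*

$$
\Delta\le256\,\Gamma^2x_{\max}^2\,Z\big(c_1rK\sqrt L\big). \tag{6}
$$

*If Assumption 2 also holds, then, uniformly in the size of the large network,*

$$
\mathbb E\Delta\le C\nu\,\Gamma^2x_{\max}^2\Big(rK\sqrt{\frac Lm}+\frac{r^2K^2L}{m}\Big). \tag{7}
$$

*Proof.* See Supplementary Material B.

The proof of (1) takes the filters to be non-amplifying, and then $\Gamma\le\min\{1,H_{L,K}\}$. For fixed $r$ and $\nu$, the bound (7) is thus at most a constant times the second term of (1) with $L$ replaced by $\sqrt L$. For bounded inputs, a gap $\eta<1$ is guaranteed by a training size of order $K^2L/\eta^2$. The bound (1) asks for order $K^2L^2/\eta^2$ even when $\varepsilon=0$. We have not optimized $c_1$, so this gain concerns the order of growth in $L$.

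**Remark 1.** Removing $\varepsilon$ matters at every depth. For fixed $r$, a uniform RGG has an isolated node with probability tending to one [20]. The corresponding column of its adjacency matrix is zero, while each column of a DGG's GSO has norm at least $\sqrt2/4$. Hence $\varepsilon\ge\sqrt2/4$ under every labeling, and (1) does not tend to zero on these graphs.

### C. Scalability with Several Features

With several features, the answer depends on how the filters are normalized. Neither part of the next theorem requires monotonicity.

**Theorem 3.** *Under Assumptions 1 and 3, with any number of features:*

*(i) $\Delta\le8\,\Gamma^2x_{\max}^2\,Z(4rLK)$.*

*(ii) If $S_n$ and $S_m$ have nonnegative entries, then $\Delta\le1024\,\bar\Gamma^2x_{\max}^2\,Z(c_1r\sqrt{LK})$.*

*Proof.* See Supplementary Material C.

By (4), the leading orders are $LK/\sqrt m$ and $\sqrt{LK/m}$. Part (i) is the receptive field argument of [1], [12], applied directly to the geometric graph. Part (ii) combines Theorem 2 with an entrywise comparison of the kind used in [17].

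## IV. Scalability of Deep Graph Neural Networks on Conflict Graphs

Link scheduling policies operate on links rather than users.

**Definition 3 (Conflict graph).** The nodes of the conflict graph are the links of the communication graph. Two distinct links are adjacent when they have a common endpoint.

We place each link at its midpoint, which makes the conflict graph a geometric graph of range $r$. Let $W$ consist of the links with both endpoints in $Q$, and put $c=\mathbb E|W|$. The gap per link is $\Delta_c=(m/c)\Delta$.

**Theorem 4.** *Let $Q$ lie in the deployment square of an RGG, with $\sqrt m\ge2r$. Let $S_n$ be the degree normalization of its conflict graph. Let $S_m$ be either the truncation of $S_n$ or the degree normalization of the conflict graph on $W$. Under Assumption 3, every single-feature GNN with a monotone activation satisfies*

$$
\mathbb E\Delta_c\le C\,\Gamma^2x_{\max}^2\Big(r^2K\sqrt{\frac Lc}+\frac{r^4K^2L}{c}\Big). \tag{8}
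$$

*With any number of features and without monotonicity, (8) holds with $(\Gamma,K\sqrt L)$ replaced by $(\Gamma,LK)$ or by $(\bar\Gamma,\sqrt{LK})$.*

*Proof.* See Supplementary Material D.

This improves [1, Theorem 6] in the same way that Theorem 2 improves (1).

## V. Tightness of the Bounds and Relevance of the Assumptions

Our lower bounds use the normalized Fejér kernel

$$
f_K(\cos\theta)=\Big(\frac{\sin((K+1)\theta/2)}{(K+1)\sin(\theta/2)}\Big)^2=\frac1{(K+1)^2}\sum_{a,b=0}^K\cos\big((a-b)\theta\big). \tag{9}
$$

It is a polynomial of degree $K$ with $f_K(1)=1$ and $0\le f_K\le1$ on $[-1,1]$.

### A. Tightness on Random Geometric Graphs

Call $r$ *supercritical* if the Poisson RGG on the whole plane has an infinite component for some radius smaller than $r$.

**Theorem 5.** *Let $r$ be supercritical. Let $S_n$ be the degree normalization of a Poisson RGG, or of its conflict graph, whose deployment square contains the $r$-neighborhood of $Q$. Let $S_m$ be its truncation to the users, or links, inside $Q$. There are $\kappa,m_0>0$ depending only on $r$, and an input with entries in $[0,1]$, such that for $m\ge m_0$:*

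*(i) The ReLU GNN with filter $f_K$ in every layer has $\Gamma=1$. It satisfies $\mathbb E\Delta\ge\kappa K\sqrt{L/m}$ whenever $4rK\sqrt L\le\sqrt m$.*

*(ii) The ReLU GNN with filter $((1+\lambda)/2)^K$ in every layer has $\bar\Gamma=1$. It satisfies $\mathbb E\Delta\ge\kappa\sqrt{LK/m}$ whenever $4r\sqrt{LK}\le\sqrt m$.*

*Proof.* See Supplementary Material E.

Theorems 2 and 3(ii), and their conflict graph versions, are therefore optimal in $m$, $L$ and $K$ simultaneously, up to the point where the gap reaches constant order.

### B. Impact of Smooth Filters, Features and Monotonicity

**Theorem 6.** *Let $K\ge2$, and let $\sqrt m$ be an integer congruent to $3$ modulo $4$. There are a DGG, a truncation to an $m$-node window, and an input with $x_{\max}=1$ and $S_nx=0$, such that for an absolute $\kappa>0$:*

*(i) If $26K\sqrt L\le\sqrt m$, some single-feature linear GNN with $\Gamma=1$ and $|\lambda h_l'(\lambda)|\le4$ on $[-1,1]$ has $\Delta\ge\kappa K\sqrt{L/m}$.*

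*(ii) If $26KL\le\sqrt m$, some two-feature linear GNN with $\Gamma=1$ has $\Delta\ge\kappa LK/\sqrt m$.*

*Proof.* See Supplementary Material F.

In part (i) the graph is an exact grid, $xx^\top$ commutes with $S_n$, and the filters are integral Lipschitz on the spectral interval. Restoring these hypotheses of [1] would therefore not improve (7). Part (ii) shows that Theorem 2 does not extend to two features.

The following example shows that monotonicity cannot be dropped from Theorem 2 either, since that theorem allows signed edge weights.

**Example V.1.** Put two nodes at each site $(i,j)$ of a square grid. Let $u_{ij}$ and $w_{ij}$ be the vectors supported at that site with values $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. Define

$$
S_n=\sum\big(w_{i+1,j}u_{ij}^\top+u_{ij}w_{i+1,j}^\top\big),
$$

with the sum over horizontally adjacent sites. This matrix swaps disjoint pairs of orthonormal vectors, so it is a normalized GSO of range one.

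Take $h_l(\lambda)=\lambda$, $\gamma(t)=|t|$ and the all-ones input. Each layer shifts the signal one column to the right. After $L$ layers the output is zero on the first $L$ columns and one elsewhere. The same holds for the truncation to a $\sqrt m\times\sqrt m$ window. If $L\le\sqrt m$ and the grid extends $L$ columns to the left of the window, then $\Delta=2L/\sqrt m$.

## VI. Conclusions

For single-feature GNNs with non-amplifying filters and monotone activations, the worst-case scalability gap on supercritical Poisson RGGs and their conflict graphs has order $K\sqrt{L/m}$. The upper bound needs only finite range and bounded expected density. The required training size grows linearly with depth.

Two questions remain open. Our lower bound of order $LK/\sqrt m$ for several features is proved on grids, and random positions might reduce it. Interference of unbounded range is also outside the present analysis.

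## References

[1] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066, 2026.

[2] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Graph neural networks in large scale wireless communication networks: Scalability across random geometric graphs," in *ICASSP*, 2026.

[3] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Limit analysis of graph neural networks with wireless conflict graphs," arXiv:2606.03794, 2026.

[4] M. Eisen and A. Ribeiro, "Optimal wireless resource allocation with random edge graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] Y. Shen, Y. Shi, J. Zhang, and K. B. Letaief, "Graph neural networks for scalable radio resource management: Architecture design and theoretical analysis," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[6] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Transferability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 71, 2023.

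[7] R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok, "Transferability of spectral graph convolutional neural networks," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] N. Keriven and Y. Viegas, "A theory of inductive node-level generalization from a single large graph," arXiv:2611.30937, 2026.

[9] T. Le and S. Jegelka, "Limits, approximation and size transferability for GNNs on sparse graphs via graphops," in *NeurIPS*, 2023.

[10] T. M. Roddenberry, F. Gama, R. G. Baraniuk, and S. Segarra, "On local distributions in graph signal processing," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[11] Z. Wang, Z. Luo, and Y. Wang, "Looped GNNs beyond fixed depth: Graph size generalization and parameter-efficient adaptation," arXiv:2610.24112, 2026.

[12] D. Owerko, C. I. Kanatsoulis, J. Bondarchuk, D. J. Bucci Jr, and A. Ribeiro, "Transferability of convolutional neural networks in stationary learning tasks," arXiv:2307.11588, 2023.

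[13] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[14] N. Th. Varopoulos, "Long range estimates for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[15] W. Luo, Y. Li, R. Urtasun, and R. Zemel, "Understanding the effective receptive field in deep convolutional neural networks," in *NeurIPS*, 2016.

[16] K. Xu et al., "Representation learning on graphs with jumping knowledge networks," in *ICML*, 2018.

[17] F. Di Giovanni et al., "On over-squashing in message passing neural networks: The impact of width, depth, and topology," in *ICML*, 2023.

[18] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *Amer. J. Math.*, vol. 109, 1987.

[19] P. L. Combettes and J.-C. Pesquet, "Deep neural network structures solving variational inequalities," *Set-Valued Var. Anal.*, vol. 28, 2020.

[20] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

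[21] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[22] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[23] H. Tanemura, "Behavior of the supercritical phase of a continuum percolation model on $\mathbb R^d$," *J. Appl. Probab.*, vol. 30, 1993.

[24] A. Faggionato and H. A. Mimun, "Left-right crossings in the Miller–Abrahams random resistor network and in generalized Boolean models," arXiv:1912.07482.

[25] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

## Appendix: Supplementary Material

### A. Propagation of Signals through the Layers

We use two classical results.

- **Bernstein's inequality** [21, Ch. 11]. A finite sum $f(s)=\sum_ja_je^{\mathrm i\omega_js}$ with real frequencies $|\omega_j|\le t$ satisfies $\sup_{\mathbb R}|f'|\le t\sup_{\mathbb R}|f|$.
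- **Jackson's theorem** [22, Ch. 7]. For each $d\ge1$ there is a linear map $J_d$ into trigonometric polynomials of degree at most $d$ such that $\|f-J_df\|_\infty\le Cd^{-3}\|f'''\|_\infty$ for all $2\pi$-periodic $f\in C^3$.

Throughout this section, $\chi:\mathbb R^2\to\mathbb R$ is $1$-Lipschitz. The same symbol denotes the matrix $\operatorname{diag}(\chi(z_i))$, which acts on each block of a stacked vector. Write $[\chi,A]=\chi A-A\chi$.

**Lemma 1.** *If $A$ is a matrix of range $t$, or a vertical stack of such matrices, then so is $[\chi,A]$, and $\|[\chi,A]\|\le t\|A\|$.*

*Proof.* The entries of $[\chi,A]$ are $(\chi(z_i)-\chi(z_j))A_{ij}$, which gives the range. For unit vectors $u,v$, the function $s\mapsto u^\top e^{\mathrm is\chi}Ae^{-\mathrm is\chi}v$ is bounded by $\|A\|$ and has frequencies in $[-t,t]$. Its derivative at zero is $\mathrm i\,u^\top[\chi,A]v$. Apply Bernstein's inequality. ∎

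From now on in this section, $t=rK$.

**Lemma 2.** *For each $K$ there are finitely many functions $\psi_b:[-1,1]\to\mathbb R$ with $\sum_b\psi_b^2=1$ and the following properties.*

*(a) For each non-amplifying real polynomial $h$ of degree at most $K$ and each $b$, there is a sign $s_b\in\{\pm1\}$ such that $(h-s_b)^2\le3(1-h^2)$ on the support of $\psi_b$.*

*(b) For each normalized GSO $S$, the vertical stack $\Psi=(\psi_b(S))_b$ satisfies*

$$
\Psi^\top\Psi=I,\qquad\|[\chi,\Psi]\|\le at,\qquad\|[\chi,[\chi,\Psi]]\|\le a^2t^2,
$$

*where $a$ is an absolute constant.*

*Proof.* Fix a smooth even function $\phi$, supported in $[-1,1]$, with $\sum_{b\in\mathbb Z}\phi(s-b)^2=1$. Define

$$
\psi_b(\cos\theta)=\phi(7K\theta/\pi-b),\qquad0\le\theta\le\pi,\quad b=0,\dots,7K.
$$

The squares sum to one, so $\Psi^\top\Psi=I$.

(a) In the variable $\theta$, each support lies in an interval of length $2\pi/(7K)<1/K$. By Bernstein's inequality, $h(\cos\theta)$ varies by at most one on that interval. Hence some sign satisfies $s_bh\ge-1/2$ throughout it. Then $1-s_bh\le3(1+s_bh)$, and multiplying by $1-s_bh\ge0$ proves (a).

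(b) The vector function $F(\theta)=(\psi_b(\cos\theta))_b$ is even and $2\pi$-periodic. It is smooth, including at $0$ and $\pi$, because $\phi$ is even and vanishes to all orders at $\pm1$. The supports have bounded overlap, so $\sup_\theta\|F'''(\theta)\|\le CK^3$.

Apply $J_{2^jK}$ to each component of $F$ and take the even part. This gives a vector polynomial $P_j$ of degree at most $2^jK$. By linearity, Jackson's bound applies to $\langle F,u\rangle$ for every unit vector $u$, so

$$
\sup_\theta\|F(\theta)-P_j(\cos\theta)\|\le C8^{-j}.
$$

With $P_{-1}=0$, we have $\Psi=\sum_{j\ge0}(P_j-P_{j-1})(S)$. The $j$th term has range $2^jt$, and its norm is at most $C8^{-j}$ by the spectral theorem. For $q=1,2$, Lemma 1 bounds the $q$-fold commutator by $C\sum_j(2^jt)^q8^{-j}\le Ct^q$. ∎

**Lemma 3.** *Let $S,h_l,D_l$ be as in Theorem 1. Suppose that $\|v_l\|\le M$ for $0\le l\le L$, and that $\chi v_l=\chi D_lh_l(S)v_{l-1}$ for $1\le l\le L$. Then, with an absolute constant $c_0$,*

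$$
\|\chi v_l\|\le\|\chi v_0\|+c_0t\sqrt L\,M,\qquad0\le l\le L.
$$

*Proof.* Put $E=[\chi,\Psi]$ and define the energy $\mathcal E(v)=\|\chi\Psi v\|^2$. Since $\chi\Psi=\Psi\chi+E$,

$$
\big|\mathcal E(v)^{1/2}-\|\chi v\|\big|\le at\|v\|. \tag{10}
$$

We show that each layer increases $\mathcal E$ by at most $Ct^2M^2$.

*The filter.* Let $H=h_l(S)$, $G=(I-H^2)^{1/2}$ and $B=[\chi,H]$. The matrix $B$ is antisymmetric. Lemma 1 gives $\|B\|\le t$ and $\|[\chi,B]\|\le t^2$. For $v=v_{l-1}$, set

$$
u_b=\psi_b(S)v,\qquad y_b=\chi u_b=\psi_b(S)\chi v+\xi_b,
$$

where $(\xi_b)_b=Ev$. Lemma 2(a) and the spectral theorem give $\|(H-s_bI)(y_b-\xi_b)\|\le\sqrt3\,\|G(y_b-\xi_b)\|$. Therefore

$$
\|(H-s_bI)y_b\|\le2\|Gy_b\|+4\|\xi_b\|.
$$

Antisymmetry of $B$ gives $2\langle y_b,Bu_b\rangle=\langle u_b,[\chi,B]u_b\rangle$, whose absolute value is at most $t^2\|u_b\|^2$. Using $\chi Hu_b=Hy_b+Bu_b$, we obtain

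$$
\begin{aligned}
\|\chi Hu_b\|^2-\|y_b\|^2
&=-\|Gy_b\|^2+2\langle(H-s_bI)y_b,Bu_b\rangle+2s_b\langle y_b,Bu_b\rangle+\|Bu_b\|^2\\
&\le-\|Gy_b\|^2+4t\|Gy_b\|\|u_b\|+8t\|\xi_b\|\|u_b\|+2t^2\|u_b\|^2\\
&\le6t^2\|u_b\|^2+8t\|\xi_b\|\|u_b\|.
\end{aligned}
$$

The matrices $H$ and $\psi_b(S)$ commute. Also $\sum_b\|u_b\|^2\le M^2$ and $\sum_b\|\xi_b\|^2\le a^2t^2M^2$. Summing over $b$ and using Cauchy–Schwarz gives

$$
\mathcal E(Hv_{l-1})\le\mathcal E(v_{l-1})+(6+8a)t^2M^2. \tag{11}
$$

*The activation.* Let $p=Hv_{l-1}$, $q=v_l$ and $g=p-q$. Then $\|p\|,\|q\|\le M$ and $\|g\|\le2M$. We have $\chi q=D_l\chi p$, and $(1-d)^2\le1-d^2$ for $d\in[0,1]$. Hence

$$
\|\chi q\|^2\le\|\chi p\|^2-\|\chi g\|^2.
$$

Put $Y=\Psi^\top E$. Then $\|Y\|\le at$, and $[\chi,Y]=-E^\top E+\Psi^\top[\chi,E]$ has norm at most $2a^2t^2$. For every $v$,

$$
\mathcal E(v)=\|\chi v\|^2+2\langle\chi v,Yv\rangle+\|Ev\|^2.
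$$

For the middle term we use the identity

$$
\langle\chi p,Yp\rangle-\langle\chi q,Yq\rangle=\langle\chi g,Yq\rangle+\langle p,Y\chi g\rangle+\langle p,[\chi,Y]g\rangle.
$$

Its right side is at most $2atM\|\chi g\|+4a^2t^2M^2$ in absolute value. Consequently,

$$
\mathcal E(q)-\mathcal E(p)\le-\|\chi g\|^2+4atM\|\chi g\|+9a^2t^2M^2\le13a^2t^2M^2. \tag{12}
$$

Sum (11) and (12) over the layers, take square roots, and apply (10) to $v_0$ and $v_l$. This proves the lemma with $c_0=2a+(6+8a+13a^2)^{1/2}$. ∎

*Proof of Theorem 1.* We may assume that $U$ is nonempty. Take $c_1=2c_0+3$ and $\chi(z)=(R-t-\operatorname{dist}(z,U))_+$. Let $\tilde v_l$ equal $v_l$ on $U^+$ and zero elsewhere.

If $\chi(z_i)>0$, all nodes within distance $t$ of $z_i$ lie in $U^+$. Since $h_l(S)$ has range $t$, the vectors $\tilde v_l$ satisfy the hypotheses of Lemma 3 with $M=\max_l\|v_l\|_{U^+}$. The function $\chi$ equals $R-t$ on $U$ and is nowhere larger. Thus

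$$
(R-t)\|v_l\|_U\le(R-t)\|v_0\|_{U^+}+c_0t\sqrt L\,M.
$$

Since $R-t\ge2c_0t\sqrt L$, this is (5). ∎

### B. Scalability with One Feature

Extend $S_m$ by zeros to $V$, and run both GNNs on the full input $x$. This leaves the outputs on $W$ unchanged. The argument below applies to any two normalized GSOs on $V$ that agree on the core.

If $\Gamma=0$, both outputs vanish. Otherwise, divide each filter by its maximum modulus. Divide the output of layer $l$ by the product $\Gamma_l$ of the first $l$ maxima. The activation of that layer becomes $u\mapsto\gamma(\Gamma_lu)/\Gamma_l$, which is still monotone and satisfies Assumption 3. It therefore suffices to treat non-amplifying filters, with activations that may depend on the layer.

For $j\ge1$, define

$$
U_j=\{z:\operatorname{dist}(z,\partial Q)\le jR\},\qquad O_j=\{z:\rho(z)>jR\},\qquad\mathcal A_j(v)=\sum_{k\ge1}2^{1-k}\|v\|_{U_{j+k}}.
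$$

Then $U_j^+\subset U_{j+1}$ and $O_{j+1}^+\subset O_j$.

*Signals near the boundary.* Let $v_l$ be the difference between two runs on the same GSO, with inputs $x$ and $\tilde x$. It satisfies the recursion of Theorem 1 at every node. The bounded sequence $\alpha_j=\max_l\|v_l\|_{U_j}$ therefore obeys $\alpha_j\le\|v_0\|_{U_{j+1}}+\alpha_{j+1}/2$. Iterating gives

$$
\max_l\|v_l\|_{U_j}\le\mathcal A_j(x-\tilde x). \tag{13}
$$

The run with input zero vanishes, so (13) with $\tilde x=0$ bounds the run on $x$ itself.

*The error in the interior.* Let $e_l$ be the difference between the runs on $S_n$ and $S_m$, so that $e_0=0$. By (13), $\|e_l\|_{U_2}\le2\mathcal A_2(x)$.

Since $R\ge(K+2)r$, a walk of at most $K$ steps from $O_1$ stays in the core. The rows of $h_l(S_n)$ and $h_l(S_m)$ therefore agree on $O_1$. At these nodes, $e_l=D_lh_l(S_n)e_{l-1}$ for a diagonal $D_l$ with entries in $[0,1]$.

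Put $\beta_j=\max_l\|e_l\|_{O_j}$. Theorem 1 gives $\beta_{j+1}\le\beta_j/2$ for $j\ge1$. Since $O_1\subset Q\subset U_2\cup O_2$, we have $\beta_1\le2\mathcal A_2(x)+\beta_1/2$. It follows that

$$
\|e_L\|_{O_j}\le2^{3-j}\mathcal A_2(x),\qquad\|e_L\|_Q\le4\mathcal A_2(x). \tag{14}
$$

Finally, $\|x\|_{U_j}^2\le x_{\max}^2N(jR)$. Cauchy–Schwarz gives

$$
\mathcal A_2(x)^2\le2x_{\max}^2\sum_{k\ge1}2^{1-k}N((k+2)R)\le16\,x_{\max}^2\,mZ(R).
$$

Together with (14), this proves (6). Then (7) follows from (4). ∎

### C. Scalability with Several Features

Extend $S_m$ by zeros as above.

(i) Diagonalizing $S$ shows that each filter amplifies the Frobenius norm by at most $\max_{|\lambda|\le1}\|h_l(\lambda)\|$. Hence $\|\Phi(x,S)\|\le\Gamma\|x\|$.

By induction on $l$, the two runs agree at layer $l$ wherever $\rho>(lK+2)r$. The remaining outputs in $W$ depend only on inputs within distance $(2LK+2)r\le4rLK$ of $\partial Q$. Setting all other inputs to zero shows that each run has norm at most $\Gamma x_{\max}N(4rLK)^{1/2}$ on those outputs. Thus $m\Delta\le4\Gamma^2x_{\max}^2N(4rLK)$. Since $N(t)\le2mZ(t)$, part (i) follows.

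(ii) Let $S_0$ be the common truncation of $S_n$ and $S_m$ to the core, extended by zeros. Fix $S\in\{S_n,S_m\}$. Then $0\le S_0^k\le S^k$ entrywise for all $k$. Put $\bar h_l(\lambda)=\sum_k\|H_k^{(l)}\|\lambda^k$ and $g_l=\bar h_1\cdots\bar h_l$.

Let $\xi_l$ be the vector of row norms of the run on $S_0$. Let $\delta_l$ be the vector of row norms of the difference between the runs on $S$ and $S_0$. Entrywise,

$$
\xi_l\le\bar h_l(S_0)\xi_{l-1},\qquad\delta_l\le\bar h_l(S)\delta_{l-1}+\big(\bar h_l(S)-\bar h_l(S_0)\big)\xi_{l-1}.
$$

Induction gives $\xi_l\le x_{\max}g_l(S_0)\mathbf 1$ and $\delta_l\le x_{\max}(g_l(S)-g_l(S_0))\mathbf 1$.

The polynomial $g_L$ has degree at most $LK$, and its coefficients are nonnegative with sum $\bar\Gamma$. For $k\le LK$, the map $x\mapsto S^kx$ is a linear single-feature GNN of order one and depth $LK$, with filters $\lambda$ or $1$. Section B, applied to the pair $(S,S_0)$, gives

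$$
\|(S^k-S_0^k)\mathbf 1\|_Q\le16\big(mZ(c_1r\sqrt{LK})\big)^{1/2}.
$$

So $\|\delta_L\|_Q$ is at most $\bar\Gamma x_{\max}$ times the right side. Adding the bounds for $S=S_n$ and $S=S_m$ and squaring proves (ii). ∎

### D. Scalability on Conflict Graphs

The midpoints of two conflicting links are each within $r/2$ of the shared user. Both GSOs therefore have range $r$. Links in $W$ have midpoints in $Q$ by convexity. If a midpoint has $\rho>2r$, then its link and all links conflicting with it lie in $Q$. That link has the same degree in both conflict graphs, so Assumption 1 holds.

The change of variables from two endpoints to their midpoint and difference has Jacobian one. The intensity of midpoints is thus at most $\nu=\pi r^2/2$, which gives Assumption 2.

Since $\sqrt m\ge2r$, at least a quarter of each disk of radius $r$ centered in $Q$ lies in $Q$. The density of ordered pairs of users is $1$ in the Poisson model and $(n-1)/n\ge1/2$ in the uniform model. Hence

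$$
\pi r^2m/16\le c\le\pi r^2m/2.
$$

Insert $\nu m/c\le8$ and $1/m\le\pi r^2/(2c)$ into Theorems 2 and 3, using (4). ∎

### E. Tightness on Random Geometric Graphs

Constants in this section may depend on $r$. A *crossing* of $Q$ is a path of distinct points that starts to the left of $Q$, ends to its right, and has all other vertices in $Q$. We use the following result of Tanemura [23], in the form given in [24, Theorem 1 and Corollary 2.4].

> For supercritical $r$ there are $\kappa_0,\kappa_0'>0$ such that, for all large $m$, the Poisson RGG on the plane has at least $\kappa_0\sqrt m$ vertex-disjoint crossings of $Q$ with probability at least $1-e^{-\kappa_0'\sqrt m}$.

Crossings only use points within distance $r$ of $Q$, so this applies to our finite graph.

We also need the estimate

$$
1-f_K(\lambda)\ge\tfrac1{15}\min\{1,K^2(1-\lambda)\},\qquad|\lambda|\le1. \tag{15}
$$

Write $\lambda=\cos\theta$ with $\theta\in[0,\pi]$. If $K\theta\le\pi$, apply $1-\cos u\ge2u^2/\pi^2$ to the sum in (9). The mean of $(a-b)^2$ is $K(K+2)/6$, so $1-f_K\ge K^2\theta^2/(3\pi^2)\ge K^2(1-\lambda)/15$. If $K\theta>\pi$, then $K\ge2$ and $\sin(\theta/2)\ge\sin(\pi/(2K))\ge\sqrt2/K$. In that case $f_K\le1/2$. This proves (15).

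*Proof of Theorem 5(i).* Put $\tau=K\sqrt L$ and $w_i=\sqrt{d_i}$, with degrees taken in the large graph. We first use $w$ as the input and truncate it at the end.

Since $S_nw=w$ and $w\ge0$, the large network outputs $w$. The small network computes $y_l=(Hy_{l-1})_+$, where $H=f_K(S_m)$ and $y_0=w|_W$. The output error on $W$ is $e=y_0-y_L$.

*Step 1: dissipation.* Let $\mathcal F(y)=\langle y,(I-H)y\rangle$. The layers are projected gradient steps for $\mathcal F$, and we use the standard argument for that method [25]. The function

$$
\mathcal J(y)=\mathcal F(y)+\langle y-y_{l-1},H(y-y_{l-1})\rangle
$$

equals $\|y-Hy_{l-1}\|^2$ plus a constant. Since $y_l$ is the projection of $Hy_{l-1}$ onto the nonnegative orthant, $\mathcal J(y)\ge\mathcal J(y_l)+\|y-y_l\|^2$ for $y\ge0$. Using $0\preceq H\preceq I$, we get

$$
\mathcal F(y_l)+\|y-y_l\|^2\le\mathcal F(y)+\|y-y_{l-1}\|^2,\qquad y\ge0.
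$$

The choice $y=y_{l-1}$ shows that $\mathcal F(y_l)$ is nonincreasing. The choice $y=0$, summed over $l$, then gives $L\mathcal F(y_L)\le\|y_0\|^2-\|y_L\|^2$. Equivalently,

$$
L\mathcal F(y_L)+\|y_0-y_L\|^2\le2\langle y_0,e\rangle. \tag{16}
$$

*Step 2: comparison with the graph Laplacian.* For $P\succeq0$,

$$
\min_y\big\{\langle y,Py\rangle+\|y_0-y\|^2\big\}=\langle y_0,P(I+P)^{-1}y_0\rangle.
$$

Let $u=L(1-f_K(\lambda))$ and $u'=\tau^2(1-\lambda)$. By (15),

$$
\frac u{1+u}\ge\frac12\min\{1,u\}\ge\frac1{30}\min\{1,u'\}\ge\frac1{30}\cdot\frac{u'}{1+u'}.
$$

The spectral theorem and (16) now give

$$
60\langle y_0,e\rangle\ge\min_y\big\{\tau^2\langle y,(I-S_m)y\rangle+\|y_0-y\|^2\big\}. \tag{17}
$$

*Step 3: crossings.* Extend $y$ by zero outside $W$, and put $g_i=y_i/\sqrt{d_i}$ at non-isolated nodes. The expression in braces in (17) is at least

$$
\tau^2\sum_{\text{edges }\{i,j\}}(g_i-g_j)^2+\sum_{i\in W,\ d_i\ge1}(1-g_i)^2,
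$$

where the first sum runs over the edges of the large graph.

Let $\ell=\lceil\tau\rceil\le2\tau$. A crossing has more than $\sqrt m/r-1\ge4\tau-1\ge\ell+1$ vertices in $Q$. Its initial vertices form a path $i_0,\dots,i_\ell$ with $i_0\notin W$ and $i_1,\dots,i_\ell\in W$. Its initial links form such a path in the conflict graph. In both cases, disjoint crossings give disjoint paths.

If $g\le1/2$ along such a path, the path contributes at least $\ell/4$ to the second sum. Otherwise $g$ rises from $0$ to above $1/2$ within $\ell$ steps. By Cauchy–Schwarz, the path then contributes at least $\tau^2/(4\ell)$ to the first term. Each crossing thus contributes at least $\tau/8$. With $\sigma^2=\tau\sqrt m$, the crossing theorem gives a constant $\kappa_1>0$ such that

$$
\mathbb E\langle y_0,e\rangle\ge\kappa_1\sigma^2\qquad\text{for }m\ge m_0. \tag{18}
$$

*Step 4: the squared error.* Write $|\xi|_2=(\mathbb E\xi^2)^{1/2}$ for a random variable $\xi$. Given a user, its degree is dominated by a Poisson variable of mean $\pi r^2$. Given a link, its conflict degree is a sum of two variables dominated in this way. The Mecke formula [20] therefore gives, for every region $U$,

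$$
\mathbb E\sum_{z_i\in U}d_i\mathbf 1\{d_i>M^2\}\le\delta_M^2\operatorname{area}(U). \tag{19}
$$

Here $\delta_M$ depends only on $r$ and $M$, with $\delta_0<\infty$ and $\delta_M\to0$ as $M\to\infty$.

Since $R=c_1r\tau\le c_1\sqrt m/4$, the area of $U_j$ is at most $Cj^2\sigma^2$. Hence $\big|\|w\|_{U_j}\big|_2\le Cj\sigma$. Minkowski's inequality gives $|\mathcal A_2(w)|_2\le C\sigma$, and (14) then gives $\big|\|e\|_{O_j}\big|_2\le C2^{-j}\sigma$.

Split $W$ into its parts in $U_J$ and in the sets $U_{j+1}\cap O_j$ for $j\ge J$. Cauchy–Schwarz and (18) yield

$$
\kappa_1\sigma^2\le CJ\sigma\,\big|\|e\|_{W\cap U_J}\big|_2+C\sigma^2\sum_{j\ge J}(j+1)2^{-j}.
$$

Fix $J$, depending only on $r$, so that the last term is at most $\kappa_1\sigma^2/2$. Then $\big|\|e\|_{W\cap U_J}\big|_2\ge\kappa_2\sigma$ for some $\kappa_2>0$.

*Step 5: a bounded input.* Let $\tilde w=\min\{w,M\}$ entrywise, and let $\tilde e$ be the output error for this input. Applying (13) to each GSO and then using (19), we obtain

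$$
\big|\|e-\tilde e\|_{W\cap U_J}\big|_2\le2\,|\mathcal A_J(w-\tilde w)|_2\le CJ\delta_M\sigma.
$$

Fix $M$, depending only on $r$, so that this is at most $\kappa_2\sigma/2$. ReLU GNNs are positively homogeneous. The input $x=\tilde w/M$, whose entries lie in $[0,1]$, therefore gives

$$
\mathbb E\Delta\ge\frac{\kappa_2^2\sigma^2}{4M^2m}=\frac{\kappa_2^2}{4M^2}\,K\sqrt{\frac Lm}.\qquad∎
$$

*Proof of Theorem 5(ii).* We have $f_1(\lambda)=(1+\lambda)/2$. The input, the GSO entries and the filter coefficients are nonnegative, so ReLU acts as the identity. The GNN in (ii) thus equals the GNN in (i) with order $1$ and depth $LK$. ∎

### F. Tightness on Deterministic Grid Graphs

Let $s=\sqrt m$ and let $s'\ge s+2$ be odd. Take the grid $\{0,\dots,s'-1\}\times\{1,\dots,s'\}$ and the window $\{1,\dots,s\}^2$, so that $Q=[\frac12,s+\frac12]^2$. The input is

$$
x_{ij}=u_iv_j,\qquad u_i=\cos(\pi i/2),\qquad v_j=\sin(\pi j/2).
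$$

Since $u_{-1}=u_{s'}=v_0=v_{s'+1}=0$, we have $S_nx=0$. We use the identity activation and the same filter $h$ in every layer, with $h(0)=1$. The large network then outputs $x$.

We allow complex coefficients in $h$. A complex signal is a two-feature signal, and multiplication by $\zeta\in\mathbb C$ is a real $2\times2$ matrix of norm $|\zeta|$.

Let $P$ be the adjacency matrix of the path on $\{1,\dots,s\}$, so that $S_m=(P\otimes I+I\otimes P)/4$. On this path, $Pv=0$ and $\|v\|^2=(s+1)/2$. The vector $Pu$ equals $-1$ at both endpoints and zero elsewhere. The orthonormal eigenvectors of $P$ are

$$
\varphi_q(i)=\sqrt{2/(s+1)}\,\sin(i\theta_q),\qquad\theta_q=\pi q/(s+1),\quad1\le q\le s,
$$

with eigenvalues $2\cos\theta_q$. For odd $q$, pairing $Pu$ with $\varphi_q$ gives $\langle u,\varphi_q\rangle=-\sqrt{2/(s+1)}\tan\theta_q$. The vector $\varphi_q\otimes v$ is an eigenvector of $S_m$ with eigenvalue $\lambda_q=\frac12\cos\theta_q$. Hence

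$$
m\Delta\ge\sum_{q\text{ odd}}\tan^2\theta_q\,\big|1-h(\lambda_q)^L\big|^2.
$$

Suppose that $1\le\omega\le s/(16\pi)$, and that $|1-h^L|\ge\eta$ on $I_\omega=[1/(16\omega),1/(8\omega)]$. The corresponding interval of angles has length at least $1/(8\omega)$. It therefore contains $\theta_q$ for at least $s/(32\pi\omega)$ odd values of $q$. Each of these has $\tan^2\theta_q\ge15\omega^2$, so

$$
\Delta\ge\frac{\eta^2\omega}{7\sqrt m}. \tag{20}
$$

In both cases below, the size hypothesis of Theorem 6 ensures $\omega\le s/(16\pi)$. We write $T_k$ for the Chebyshev polynomial of degree $k$.

(i) Take $k=\lfloor K/2\rfloor\ge K/3$, $h(\lambda)=f_k(1-2\lambda^2)$ and $\omega=k\sqrt L$. Then $0\le h\le1$ on $[-1,1]$. By (15), $1-h\ge1/(1920L)$ on $I_\omega$. Thus (20) holds with $\eta=1-e^{-1/1920}$. Moreover,

$$
h(\lambda)=\frac{1-T_{k+1}(1-2\lambda^2)}{2(k+1)^2\lambda^2},\qquad\lambda h'(\lambda)=\frac{2T_{k+1}'(1-2\lambda^2)}{(k+1)^2}-2h(\lambda).
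$$

Since $|T_{k+1}'|\le(k+1)^2$ on $[-1,1]$, we have $|\lambda h'(\lambda)|\le4$.

(ii) Let $k$ be the largest odd integer at most $K/2$, so that $k\ge K/5$. Take $h=1-T_k^2+\mathrm iT_k$ and $\omega=kL$. Then $h(0)=1$ and $|h|^2=1-T_k^2+T_k^4\le1$ on $[-1,1]$.

On $I_\omega$ we have $|T_k(\lambda)|=\sin(k\arcsin\lambda)\in[k\lambda/2,k\lambda]$. The number $\mu=L|h(\lambda)-1|$ therefore lies in $[1/32,1/4]$. The binomial expansion gives

$$
|h(\lambda)^L-1|\ge\mu-(e^\mu-1-\mu)\ge\mu/2\ge1/64.
$$

So (20) holds with $\eta=1/64$, which completes the proof of Theorem 6. ∎
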